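\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{infA}{Theorem 1}
\newtheorem*{infB}{Theorem 2}

\newcommand{\Comp}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{H}^2}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SQ}[1]{\mathsf{SQ}_{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\stat}[1]{|#1|_{\mathrm{tv}}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\mybox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}#1\end{minipage}}\end{center}}

\begin{document}

\title{Exponential Quantum Advantage from Robustness Alone\\ and the Threshold for Robust Dequantization}
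\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dequantized algorithms replace copies of a quantum state $\ket u\in\Comp^N$ by queries to $u$ and samples from the distribution $|u(x)|^2$. Le Gall asked whether quantum algorithms regain an advantage when the samples are only $\varepsilon$-close to this distribution in total variation distance. He showed that they do not for the main known examples.

We show that in general they do, exponentially. We give a sampling problem and a decision problem on rank-one tensors that a quantum algorithm solves in time $\poly(\log N,1/\varepsilon)$ from copies of any state having fidelity $0.51$ with the input. This algorithm is fully dequantized: with exact sampling-and-query access, its output distribution on every vector can be reproduced classically in polynomial time. With an $\varepsilon$-approximate sampler, however, both problems require $\Omega(\varepsilon^2N^{\Omega(\varepsilon)})$ queries.

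We also locate the noise level at which such an advantage appears. For a class of quantum algorithms that includes ours, as well as sparse measurements and quantum principal component analysis, robustness to constant perturbations implies robust dequantization for sampling error up to order $1/\log N$, however many copies the algorithm uses. This threshold is optimal up to a factor $\log\log N$.
\end{abstract}

\section{Introduction}

\subsection{Background}
Many quantum algorithms for linear algebra and machine learning receive a unit vector $u\in\Comp^N$ as a state on $\log N$ qubits. Tang~\cite{Tang} proposed to compare them with classical algorithms that have \emph{sampling-and-query access} $\SQ{}(u)$. Such algorithms can read any entry $u(x)$ and draw indices from the distribution $p_u(x)=|u(x)|^2$. In this model the exponential speedups disappear for low-rank matrices~\cite{BT,Chia} and for constant-degree polynomials of sparse matrices~\cite{GG}. Polynomial gaps remain; see~\cite{CHKO} for recent lower bounds.

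\subsection{Motivation: Robustness as a source of quantum advantage}
Le Gall~\cite{LG} pointed out that this comparison leaves out noise. A quantum algorithm can be run on imperfect copies of $\ket u$. Dequantized algorithms divide by the entries they sample, and so rely on the sampler agreeing with the queries. He introduced the model $\SQ{\varepsilon}(u)$, where queries are exact but samples come from an unknown distribution within total variation distance $\varepsilon$ of $p_u$, and asked whether the robustness of quantum algorithms gives an advantage over this model. He extended the frameworks of~\cite{Chia,GG} to $\SQ\varepsilon(u)$ for small enough $\varepsilon$. He also reported finding no dequantizable algorithm that resists robust dequantization.

Two easy observations delimit the question. First, an algorithm that draws $k$ samples does not notice an error $\varepsilon\ll 1/k$. Second, one can write the answer to a problem in a part of $u$ of weight $\varepsilon$ and let the sampler hide that part. Such an example says little, since an exact sampler for a slightly different vector would fail as well. The real question concerns problems that stay easy, both for quantum algorithms and for classical algorithms with exact access, when $u$ is replaced by \emph{any} vector in a ball of constant radius. Can a small mismatch between samples and queries make such a problem hard?

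\subsection{Our results}
We show that it can, and we determine how large the mismatch has to be.

\paragraph{An exponential separation.}
Our input is a rank-one tensor $u=a_1\otimes\cdots\otimes a_m$ of order $m=\Theta(1/\varepsilon)$. The sampling problem asks for an accurate length-squared sample from a random factor~$a_i$. The decision problem asks for the outcome of a given statistical test on such samples.

\begin{infA}[Informal version]
Fix any constant $F_0\in(1/2,1)$. For every $\varepsilon\in(0,1/2]$, both problems have the following properties.
\begin{itemize}
\item[(i)] A quantum algorithm solves them in time $\poly(\log N,1/\varepsilon)$ from copies of any state, pure or mixed, that has fidelity at least $F_0$ with $u$.
\item[(ii)] For every vector $v$, the output distribution of this algorithm on $\ket v$ can be reproduced classically from $\SQ{}(v)$ in polynomial time.
\item[(iii)] Every algorithm that solves them from $\SQ\varepsilon(u)$ needs $\Omega(\varepsilon^2N^{\Omega(\varepsilon)})$ samples and queries.
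\end{itemize}
\end{infA}

For constant $\varepsilon$, the lower bound is exponential in the number of qubits. By (ii), the quantum algorithm performs no computation that is classically hard under exact access, so its whole advantage comes from robustness. The lower bound is unconditional, and holds even against a quantum computer that makes queries in superposition but receives its samples classically.

\paragraph{A general robust dequantization theorem.}
We next consider quantum algorithms whose measurement on $k$ copies is an average of measurements on small sets of basis states. We call this a \emph{block decomposition} (Definition~\ref{def:block}). It immediately yields a dequantization with exact access. Sparse measurements, algorithms based on density matrix exponentiation, and the algorithm of Theorem~\ref{th:sep} all fit this description (Section~\ref{sec:app}).

\begin{infB}[Informal version]
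Suppose that a quantum algorithm with a block decomposition decides a problem correctly on all pure states within a constant distance of $u$. Then the problem can be decided classically, with polynomial overhead, from queries to $u$ and any sampler that either
\begin{itemize}
\item has relative entropy at most a small constant with respect to $p_u$, or
\item has total variation distance at most a small constant times $1/\log N$ from $p_u$.
\end{itemize}
Neither tolerance depends on the number of copies or on the running time.
\end{infB}

Write $n=\log_2N$. Together the two theorems show that robust dequantization of this class is always possible when $\varepsilon$ is a small multiple of $1/n$, and is impossible in general when $\varepsilon=\omega((\log n)/n)$. Table~\ref{tab} summarizes the situation.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Error of the sampler & Worst-case classical cost & Reference\\\hline
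Relative entropy, small constant & $\poly(n)$ & Theorem~\ref{th:rob}\\
Total variation, small multiple of $1/n$ & $\poly(n)$ & Theorem~\ref{th:rob}\\
Total variation, $\omega((\log n)/n)$ & $n^{\omega(1)}$ & Corollary~\ref{cor}\\
Total variation, any positive constant & $2^{\Omega(n)}$ & Corollary~\ref{cor}\\\hline
\end{tabular}
\caption{Cost of dequantizing robust quantum algorithms that have a block decomposition of polynomial cost, on $n$-qubit inputs.}\label{tab}
\end{table}

Theorem~\ref{th:sep} does not conflict with~\cite{LG}, whose positive results concern specific matrix problems. Theorem~\ref{th:rob} needs a block decomposition and is not a statement about arbitrary classical algorithms. We leave open the factor $\log n$ between the two bounds.

\paragraph{Related works.}
Noise is known to favor quantum learners for parity and related problems~\cite{CSS,GKZ}. Those comparisons rest on computational assumptions and give the classical learner no queries; with queries, noisy parity is easy~\cite{GL}. Hamoudi, Le Borgne and Sridhara~\cite{HLS} prove lower bounds for guided stoquastic Hamiltonians when the guiding state can be sampled but not queried. Our lower bound allows exact queries, which for some tasks are exponentially more powerful than copies of the state~\cite{CHM}. The task of improving a faulty sampler was formalized in~\cite{CGR}. The fact that a product structure limits the effect of corruptions on individual coordinates is familiar from robust statistics~\cite{DKK}; see~\cite{BBK} for learning the closest product state of qubits. In our problems the factors are too large to be learned.

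\subsection{Overview of our techniques}
\paragraph{Symmetrization.}
The quantum algorithm takes $O(\log m)$ copies and projects the registers of each tensor factor onto their symmetric subspace. This is a multi-copy form of the product test of Harrow and Montanaro~\cite{HM}, used to suppress errors in the spirit of Barenco et al.~\cite{Bar}. We prove that after a successful projection, only $O(1)$ of the $m$ factors of a copy are wrong on average, whatever the noise.

\paragraph{Decoys.}
The hard sampler occasionally returns a \emph{decoy}: an index whose $m$ coordinates all lie in small hidden subsets of the supports of the factors. If a state really has large amplitude on decoys, symmetrization detects this, because recombining a decoy with a typical index gives too many arrays for all of them to have large amplitude. A classical algorithm with exact access sees the same thing by querying those arrays. Under $\SQ\varepsilon(u)$ the queries are answered by $u$, in which decoys look like all other indices.

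\paragraph{Collisions.}
For Theorem~\ref{th:rob} we let a population of samples interact in random groups of size $k$, as in Kac's model of a gas~\cite{Kac}. Relative entropy decreases, so at most times the population is close to equilibrium inside each block. This is the local stationarity argument of Liu et al.~\cite{LMRRW}. Conditioning on part of the population makes $k$ of its members nearly independent~\cite{Mon,RT}. We then take square roots of the conditional marginals, as in the rounding procedure of Barak, Kelner and Steurer~\cite{BKS}, and attach the phases of $u$. This produces a vector $\psi$ close to $u$ such that the classical algorithm behaves like the quantum algorithm on $\psi^{\otimes k}$. The threshold $1/\log N$ arises because one wrong sample can carry about $\log N$ units of relative entropy.

\section{Preliminaries}

\subsection{Notations and general definitions}
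We write $[K]=\{1,\ldots,K\}$ and count arithmetic operations at unit cost. The fidelity of a density matrix $\rho$ with a unit vector $u$ is $u^\dagger\rho u$. For distributions $\nu$ and $p$ we use
\[
\stat{\nu-p}=\tfrac12\sum_x|\nu(x)-p(x)|,\qquad
\KL(\nu\|p)=\sum_x\nu(x)\ln\frac{\nu(x)}{p(x)},
\]
and the squared Hellinger distance
\[
\Hel(\nu,p)=1-\sum_x\sqrt{\nu(x)p(x)}=\tfrac12\sum_x\big(\sqrt{\nu(x)}-\sqrt{p(x)}\big)^2 .
\]
Directly from the definition,
\begin{equation}\label{eq:dom}
\nu'\ge(1-\gamma)\nu\ \text{ pointwise}\quad\Longrightarrow\quad\Hel(\nu',p)\le\Hel(\nu,p)+\gamma .
\end{equation}
We use the chain rule, convexity and data processing for $\KL$, and the next two lemmas.

\begin{lemma}\label{lem:phase}
Let $y,z$ be unit vectors with $y(x)^*z(x)\ge0$ for all $x$. Then $1-|y^\dagger z|^2\le\KL(p_y\|p_z)$. If the spectrum of a Hermitian matrix $O$ lies in an interval of length $\lambda$, then
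$|y^\dagger Oy-z^\dagger Oz|\le\lambda\sqrt{\KL(p_y\|p_z)}$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $y^\dagger z=\E_{x\sim p_y}\sqrt{p_z(x)/p_y(x)}\ge\exp(-\KL(p_y\|p_z)/2)$, which implies the first claim. The second follows because the nonzero eigenvalues of $yy^\dagger-zz^\dagger$ are $\pm\sqrt{1-|y^\dagger z|^2}$.
\end{proof}

\begin{lemma}[Hybrid argument~\cite{BBBV}]\label{lem:hyb}
Let $\varphi_0$ be a fixed function and $\varphi$ a random function such that $\Pr[\varphi(y)\ne\varphi_0(y)]\le\theta$ for every $y$. For any classical or quantum algorithm making $q$ queries, the expected total variation distance between its outputs on $\varphi$ and on $\varphi_0$ is at most $2q\sqrt\theta$.
\end{lemma}
\begin{proof}
Consider the $q$ states just before the queries in the run on $\varphi_0$. The two final states differ in norm by at most twice the sum of the norms of the components of these states on $\{y:\varphi(y)\neq\varphi_0(y)\}$. Each such norm has expected square at most $\theta$.
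\end{proof}

\subsection{Sampling-and-query access to vectors}
\begin{definition}[\cite{LG}]
For a unit vector $u\in\Comp^N$, we have $\SQ\varepsilon(u)$ if we can query the entries of $u$ and draw independent samples from some distribution $\tilde p$ with $\stat{\tilde p-p_u}\le\varepsilon$. We write $\SQ{}(u)$ when $\varepsilon=0$.
\end{definition}
An algorithm must work for every such $\tilde p$, and cannot query the values of $\tilde p$.

\subsection{Block decompositions}
A quantum decision algorithm on $k$ copies of a vector is described by a matrix $0\preceq O\preceq I$ on $(\Comp^N)^{\otimes k}$. It accepts a unit vector $v$ with probability $f(v)=(v^{\otimes k})^\dagger Ov^{\otimes k}$. The matrix $O$ may depend on an auxiliary input given by queries.

\begin{definition}
The algorithm decides a problem \emph{$\delta$-robustly} if, for every instance $u$ and every unit vector $v$ with $|u^\dagger v|^2\ge1-\delta$, we have $f(v)\ge2/3$ when the answer is yes and $f(v)\le1/3$ when it is no.
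\end{definition}

\begin{definition}\label{def:block}
A \emph{block decomposition} of $O$ with range $\Lambda\ge1$ is a finite family of weights $w_\omega>0$, sets $B_\omega\subseteq[N]^k$, and Hermitian matrices $O_\omega$ supported on $B_\omega\times B_\omega$, such that
\[
\norm{O_\omega}\le\Lambda,\qquad \sum_\omega w_\omega O_\omega=O,\qquad \sum_{\omega:\,x\in B_\omega}w_\omega=1\quad\text{for all }x\in[N]^k .
\]
Let $u_\omega$ be the normalized restriction of $u^{\otimes k}$ to $B_\omega$, whenever this restriction is nonzero. The decomposition has \emph{cost} $C$ if, given queries to any unit vector $u$, each of the following has expected cost at most $C$:
\begin{itemize}
\item[(a)] given $x$, draw $\omega$ with $x\in B_\omega$ according to the weights $w_\omega$;
\item[(b)] given $\omega$, draw an element of $B_\omega$ from $p_{u_\omega}$;
\item[(c)] given $\omega$, generate a random number in $[-\Lambda,\Lambda]$ with mean $u_\omega^\dagger O_\omega u_\omega$.
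\end{itemize}
\end{definition}

Cost may be measured in time or in queries. For any unit vector $\Psi$ indexed by $[N]^k$, with normalized restrictions $\Psi_\omega$, the definition gives
\begin{equation}\label{eq:block}
\Psi^\dagger O\Psi=\E\big[\Psi_\omega^\dagger O_\omega\Psi_\omega\big],\qquad\text{where $x\sim p_\Psi$ and $\omega$ is drawn from $x$ by (a).}
\end{equation}
In particular, $k$ exact samples from $p_u$ followed by (a) and (c) give an unbiased estimator of $f(u)$.

\section{Warming-Up: Sampling the Factors of a Noisy Product State}\label{sec:quantum}
Fix $F_0\in(1/2,1)$ and a constant $c>0$ such that
\[
\beta:=e^{-c/2}+\sqrt{1/F_0-1}<1 .
\]
In this section and the next, all implicit constants may depend on $F_0$. Let $m\ge2$, $K\ge4$ and $N=K^m$, and identify $[N]$ with $[K]^m$. We set
\[
\eta=\frac{c+3}{m},\qquad r=\Big\lceil\frac{\ln m}{2\ln(1/\beta)}\Big\rceil,\qquad \tau=\ceil{F_0^{-r}\ln m}.
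\]
Thus $r=O(\log m)$ and $\tau=m^{O(1)}$.

\mybox{{\sf Factor Sampling}\\[1mm]
{\bf Input:} a vector $u=a_1\otimes\cdots\otimes a_m$, where $a_1,\ldots,a_m\in\Comp^K$ are unit vectors.\\[1mm]
{\bf Goal:} output a pair in $[m]\times[K]$ whose distribution $\nu$ satisfies $\Hel(\nu,\bar p_u)\le\eta$, where $\bar p_u(i,g)=|a_i(g)|^2/m$.}

With an exact sampler for $u$ itself, it suffices to return a random coordinate of one sample. The difficulty is to reach accuracy $\eta$ when the input has constant error.

We view $r$ copies of the input as an $r\times m$ array of registers, with one copy in each row. The group $\Gamma=(S_r)^m$ permutes the registers within each column. Let $\Pi$ be the projector onto the $\Gamma$-invariant vectors.

\mybox{Procedure {\sf Symmetrize}\\[1mm]
1. Measure $\{\Pi,I-\Pi\}$ on $r$ copies. On the second outcome, report failure.\\
2. Measure all registers in the computational basis, obtaining an array $X\in[K]^{r\times m}$.\\
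3. Output $(i,X_{j,i})$ for uniformly random $j\in[r]$ and $i\in[m]$.}

Step~1 takes $\poly(m,\log K)$ gates. For each column, apply a permutation controlled by a uniform superposition over $S_r$, and test that the control is still in that superposition~\cite{Bar}.

\begin{proposition}\label{prop:quantum}
Let $\rho$ be any state with $u^\dagger\rho u\ge F_0$. On $\rho^{\otimes r}$, {\sf Symmetrize} succeeds with probability at least $F_0^r$. Conditioned on success, its output distribution $\nu$ satisfies $\Hel(\nu,\bar p_u)\le(c+1)/m$.
\end{proposition}
\begin{proof}
Write $F=u^\dagger\rho u$. Since $u^{\otimes r}$ is $\Gamma$-invariant, we have $\Pi\succeq(uu^\dagger)^{\otimes r}$ and hence $\Tr(\Pi\rho^{\otimes r})\ge F^r$.

For the registers of column $i$, choose an orthonormal basis containing $a_i$, and call the other basis vectors \emph{excited}. Let $W$ be the observable counting the excited registers of the array. It commutes with $\Gamma$, so $P=\Pi\cdot\mathbf 1[W\ge cr]$ is a projector. For $J\subseteq[r]$, let $Q_J$ be the projector acting as $uu^\dagger$ on the rows in $J$ and as $I-uu^\dagger$ on the other rows. We claim that
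\begin{equation}\label{eq:QP}
\norm{Q_JP}\le e^{-c|J|/2}.
\end{equation}
Measure a unit vector $y$ in the range of $P$ in the chosen bases. The distribution of the outcome is $\Gamma$-invariant. Given the number $W_i$ of excited registers in each column $i$, their positions are therefore independent uniform subsets of $[r]$. Since $\sum_iW_i\ge cr$, the probability that all of them avoid $J$ is
\[
\prod_{i=1}^m\binom{r-|J|}{W_i}\Big/\binom r{W_i}\le\Big(1-\frac{|J|}r\Big)^{\sum_iW_i}\le e^{-c|J|}.
\]
This bounds $\norm{Q_Jy}^2$ and proves~\eqref{eq:QP}.

We have $\sum_JQ_J=I$ and $\Tr(Q_J\rho^{\otimes r})=F^{|J|}(1-F)^{r-|J|}$. The triangle inequality for the Frobenius norm gives
\[
\sqrt{\Tr(P\rho^{\otimes r})}=\fnorm{P\sqrt{\rho^{\otimes r}}}\le\sum_J\norm{PQ_J}\,\fnorm{Q_J\sqrt{\rho^{\otimes r}}}\le\big(e^{-c/2}\sqrt F+\sqrt{1-F}\big)^r\le\beta^rF^{r/2}.
\]
Let $\sigma$ be the state after a successful Step~1. It has $W\ge cr$ with probability at most $\beta^{2r}\le1/m$. As $W\le rm$ always holds, $\Tr(W\sigma)\le(c+1)r$.

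All registers of column $i$ have the same reduced state $\sigma_i$, so $\sum_i(1-a_i^\dagger\sigma_ia_i)\le c+1$. The output distribution is $\nu(i,g)=\sigma_i(g,g)/m$. Using $|\sigma_i(g,g')|^2\le\sigma_i(g,g)\sigma_i(g',g')$, we get
\[
\sum_g|a_i(g)|\sqrt{\sigma_i(g,g)}\ge\sqrt{a_i^\dagger\sigma_ia_i}\ge a_i^\dagger\sigma_ia_i .
\]
Averaging over $i$ gives $1-\Hel(\nu,\bar p_u)\ge1-(c+1)/m$.
\end{proof}

\section{The Exponential Separation}
The decision version of our problem feeds samples from the factors to a test that tolerates a small sampling error.

\mybox{{\sf Tolerant Test}\\[1mm]
{\bf Input:} a vector $u$ as above, and query access to $R\colon([m]\times[K])^L\to\{-1,0,1\}$.\\[1mm]
{\bf Promise:} there is $b\in\{-1,1\}$ such that, for every $\nu$ with $\Hel(\nu,\bar p_u)\le\eta$, the value of $R$ on $L$ independent samples from $\nu$ is $b$ with probability at least $0.9$.\\[1mm]
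{\bf Goal:} output $b$ with probability at least $2/3$.}

\begin{theorem}[formal statement]\label{th:sep}
Let $\varepsilon\in(0,1/2]$, $m=\ceil{200(c+3)/\varepsilon}$, $N=K^m$ and $L=\ceil{8\varepsilon^{-2}\ln N}$. The following hold for both {\sf Factor Sampling} and {\sf Tolerant Test}.
\begin{itemize}
\item[(i)] A quantum algorithm solves the problem in time $\poly(\log N,1/\varepsilon)$ from copies of any state $\rho$ with $u^\dagger\rho u\ge F_0$. It makes no query to $u$.
\item[(ii)] For every $\gamma\in(0,1)$ there is a classical algorithm with expected time $\poly(\log N,1/\varepsilon,1/\gamma)$ that, given $\SQ{}(v)$ for any unit vector $v$, reproduces the output distribution of the quantum algorithm on $\ket v$ within total variation distance $\gamma$. It solves the problem whenever $|u^\dagger v|^2\ge F_0$.
\item[(iii)] Every algorithm solving the problem from $\SQ\varepsilon(u)$ uses $\Omega(\varepsilon^2N^{1/(6m)})$ samples and queries in the worst case. This remains true if the sampler satisfies $\tilde p\ge(1-\varepsilon)p_u$ pointwise and queries can be made in superposition.
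\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:sep}(i)]
Run {\sf Symmetrize} $\tau$ times and return the first successful output, or $(1,1)$ if there is none. All runs fail with probability at most $1/m$. By Proposition~\ref{prop:quantum} and~\eqref{eq:dom}, this solves {\sf Factor Sampling}. For {\sf Tolerant Test}, repeat $L$ times and query $R$ once.
\end{proof}

\subsection{Dequantization with exact sampling}\label{sub:exact}
Fix an integer $\ell\ge2$. For an array $Y$ with rows $Y_1,\ldots,Y_r$, write $V(Y)=\prod_jv(Y_j)$, so that $V=v^{\otimes r}$.

\mybox{Procedure {\sf ClassicalSymmetrize}\\[1mm]
1. Draw $r$ samples from $p_v$, forming an array $X$. Let $\mathcal O$ be its orbit under $\Gamma$.\\
2. If $|\mathcal O|\le2\ell$, set $B=\mathcal O$. Otherwise let $B$ be a uniformly random $\ell$-subset of $\mathcal O$ containing $X$.\\
3. Continue with probability $\big|\sum_{Y\in B}V(Y)\big|^2\big/\big(|B|\sum_{Y\in B}|V(Y)|^2\big)$. Otherwise report failure.\\
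4. Output $(i,X_{j,i})$ for uniformly random $j\in[r]$ and $i\in[m]$.}

The size of $\mathcal O$ is a product of multinomial coefficients. A small orbit can be enumerated, and in a large one we find $B$ by applying $O(\ell)$ random elements of $\Gamma$ in expectation. The expected time is thus $\poly(\ell,m,\log K)$.

\begin{proposition}\label{prop:classical}
For every unit vector $v$, each pair is output by {\sf ClassicalSymmetrize} with at least the probability that it is output by {\sf Symmetrize} on $\ket v^{\otimes r}$. The success probabilities differ by at most $1/\ell$.
\end{proposition}
\begin{proof}
For a set $B$ of arrays, let $I_B$ be the projector onto its coordinates and $E_B$ the projector onto its uniform superposition. We have $\Pi=\sum_{\mathcal O}E_{\mathcal O}$, so the quantum procedure succeeds with $X\in\mathcal O$ with probability $V^\dagger E_{\mathcal O}V$.

Let $w_B$ be the probability of choosing $B$ at Step~2 from any given $X\in B$. The set $B$ appears with probability $w_B\,V^\dagger I_BV$, and Step~3 then continues with probability $V^\dagger E_BV/V^\dagger I_BV$. The classical procedure therefore succeeds with $X\in\mathcal O$ with probability $V^\dagger\tilde E_{\mathcal O}V$, where $\tilde E_{\mathcal O}=\sum_{B\subseteq\mathcal O}w_BE_B$.

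If $|\mathcal O|\le2\ell$ then $\tilde E_{\mathcal O}=E_{\mathcal O}$. Otherwise, on $\mathcal O$ the matrix $\tilde E_{\mathcal O}$ has diagonal entries $1/\ell$ and off-diagonal entries $(\ell-1)/(\ell(|\mathcal O|-1))$. Hence
\[
\tilde E_{\mathcal O}=(1-\lambda)E_{\mathcal O}+\lambda I_{\mathcal O}\qquad\text{with}\qquad\lambda=\frac{|\mathcal O|-\ell}{\ell(|\mathcal O|-1)}\le\frac1\ell .
\]
In both cases $E_{\mathcal O}\preceq\tilde E_{\mathcal O}\preceq E_{\mathcal O}+I_{\mathcal O}/\ell$. The distribution of $(i,X_{j,i})$ depends on $X$ only through its orbit, so summing over orbits proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}(ii)]
Replace each call to {\sf Symmetrize} by the classical procedure, with $\ell=\ceil{\max(mF_0^{-r},\tau L/\gamma)}$. There are at most $\tau L$ calls, and each changes by at most $1/\ell$ in total variation distance. This proves the first claim.

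Suppose that $|u^\dagger v|^2\ge F_0$, and let $\nu$ be the distribution of Proposition~\ref{prop:quantum} for $\rho=vv^\dagger$. A classical call succeeds with probability at least $F_0^r$. By the choice of $\ell$, its output distribution conditioned on success is at least $(1-1/m)\nu$. The output after $\tau$ calls thus has distribution at least $(1-2/m)\nu$, and~\eqref{eq:dom} gives accuracy $\eta$.
\end{proof}

\subsection{Hardness with approximate sampling}
\begin{proof}[Proof of Theorem~\ref{th:sep}(iii)]
Let $h=\lfloor(K/4)^{1/3}\rfloor$, so that $\sqrt h=\Theta(N^{1/(6m)})$. We rule out algorithms using at most $q$ samples and $q$ queries, where
\[
1\le q\le\alpha\varepsilon^2\sqrt h
\]
and $\alpha>0$ is a sufficiently small constant. If there is no such $q$, the claimed bound is trivial. We may thus assume $h\ge\alpha^{-2}\varepsilon^{-4}$.

\paragraph{The instances.}
Independently for each $i\in[m]$, choose uniformly two disjoint sets $D_i,G_i\subseteq[K]$ with $|D_i|=h$ and $|G_i|=h^2$. Let $a_i$ be the normalized indicator vector of $D_i\cup G_i$. Call a pair $(i,g)$ \emph{good} if $g\in G_i$. The sampler is
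\[
\tilde p=(1-\varepsilon)\,p_u+\varepsilon\cdot\mathrm{Uniform}(D_1\times\cdots\times D_m).
\]
For {\sf Tolerant Test}, choose $b\in\{-1,1\}$ uniformly. Set $R(Y)=b$ if the list $Y$ contains at least $(1-\varepsilon/2)L$ distinct good pairs, and $R(Y)=0$ otherwise.

\paragraph{The promise holds.}
Let $\Hel(\nu,\bar p_u)\le\eta\le\varepsilon/200$. Call a pair $y$ \emph{heavy} if $\nu(y)>4\bar p_u(y)$. A heavy pair satisfies $(\sqrt{\nu(y)}-\sqrt{\bar p_u(y)})^2\ge\nu(y)/4$, so the heavy pairs have total $\nu$-mass at most $8\eta\le\varepsilon/25$. The pairs that are not good have $\bar p_u$-mass at most $1/h$. Hence
\begin{equation}\label{eq:good}
\nu(\text{not good})\le\frac\varepsilon{25}+\frac4h .
\end{equation}
In a list of $L$ samples from $\nu$, call a position \emph{wasted} if its pair is heavy, is not good, or occurs earlier. A pair that is not heavy has mass at most $4/(mh^2)$. Each position is therefore wasted with probability at most
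\[
\frac\varepsilon{25}+\frac4h+\frac{4L}{mh^2}\le\frac\varepsilon{25}+\frac{40}{\varepsilon^2h}\le\frac\varepsilon{20}.
\]
Here we used $L/m\le9\varepsilon^{-2}\ln K$ and $\ln K\le h$. By Markov's inequality, with probability at least $0.9$ at most $\varepsilon L/2$ positions are wasted, and then $R=b$.

\paragraph{The samples do not reveal the decoys.}
Give the algorithm its $q$ samples in advance, as the rows of an array $X$. Let $z_j=1$ if row $j$ comes from the second term of $\tilde p$, and $z_j=0$ otherwise. The $z_j$ are independent with mean $\varepsilon$.

We modify the experiment by drawing the entries of column $i$ without replacement, from $D_i$ when $z_j=1$ and from $G_i$ when $z_j=0$. Couple the two experiments entry by entry. Each entry causes a first disagreement with probability at most $q/h$, so the experiments differ with probability at most $mq^2/h\le\varepsilon/100$.

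Given $z$, the modified experiment is invariant under relabeling $[K]$ separately in each column. This has two consequences:
\begin{itemize}
\item[(A)] $X$ is uniform among arrays with no repeated entry in a column, and so is independent of $z$;
\item[(B)] given $X$, an element absent from column $i$ lies in $D_i\cup G_i$ with probability $\frac{h+h^2-q}{K-q}\le\frac1h$.
\end{itemize}

\paragraph{The queries do not help.}
Condition on $X$ and define reference oracles that depend only on $X$. Let $u_0(x)=(h+h^2)^{-m/2}$ if each $x_i$ occurs in column $i$ of $X$, and $u_0(x)=0$ otherwise. Let $R_0$ be identically zero. By (B), $\Pr[u(x)\ne u_0(x)]\le1/h$ for every $x$.

Now fix a list $Y$. Let $d_j\le m$ be the number of distinct pairs of $Y$ of the form $(i,X_{j,i})$, so that $\sum_jd_j\le L$ and $\sum_jd_j^2\le mL$. The number of distinct good pairs in $Y$ is $\sum_jd_j(1-z_j)+U$, where $U$ counts those absent from $X$. By (A) and Hoeffding's inequality,
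\[
\Pr\Big[\sum_jd_j(1-z_j)\ge\Big(1-\frac{3\varepsilon}4\Big)L\Big]\le\exp\Big(-\frac{\varepsilon^2L}{8m}\Big)\le\frac1K .
\]
By (B) and Markov's inequality, $\Pr[U\ge\varepsilon L/4]\le4/(\varepsilon h)$. Hence $\Pr[R(Y)\ne0]\le\theta:=5/(\varepsilon h)$.

By Lemma~\ref{lem:hyb}, replacing $(u,R)$ by $(u_0,R_0)$ changes the joint distribution of the instance and the output by at most $2q\sqrt\theta\le\varepsilon/100$. After this replacement, the output is independent of the instance and of $z$, given $X$.

\paragraph{Conclusion.}
For {\sf Tolerant Test}, the original algorithm outputs $b$ with probability at most $1/2+\varepsilon/50<2/3$ on average over the instances.

For {\sf Factor Sampling}, consider the output with the reference oracles. If it occurs in $X$, it is good with probability $1-\varepsilon$ by (A). Otherwise it is good with probability at most $1/h\le1-\varepsilon$ by (B). There is thus an instance on which the original algorithm outputs a pair that is not good with probability at least $\varepsilon-\varepsilon/50$. This contradicts~\eqref{eq:good}.
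\end{proof}

The hard sampler is the measurement distribution of the pure state with entries $\sqrt{\tilde p(x)}$, which has fidelity at least $1-\varepsilon$ with $u$. For $\varepsilon\le1-F_0$, copies of this state solve both problems by part (i). The sampler would also solve them, by part (ii), if its own probabilities could be queried.

\section{Robust Dequantization Below the Threshold}
\begin{theorem}[formal statement]\label{th:rob}
Let $\delta\in(0,1]$. Suppose that a problem is decided $\delta$-robustly by a measurement on $k$ copies that has a block decomposition with range $\Lambda$ and cost $C$. Suppose that we can query $u$ and sample from a distribution $\tilde p$ such that either
\begin{itemize}
\item[(i)] $\KL(\tilde p\|p_u)\le\delta/20$, or
\item[(ii)] $\stat{\tilde p-p_u}\le\varepsilon$ for a given $\varepsilon\in(0,1]$ with $\varepsilon\,(1+\ln(N/\varepsilon))\le\delta/60$.
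\end{itemize}
Then the problem can be decided classically with bounded error, using $O(\Lambda^2k^2)$ samples and additional cost $O(\Lambda^4k^2C)$ in expectation.
\end{theorem}

\subsection{Samplers with small relative entropy}
For $\gamma\in(0,1)$, set $J=\ceil{8k/\gamma^2}$, $M=2kJ$ and $T=\ceil{16\Lambda^2M/\gamma^2}$. We maintain a population $X=(X_1,\ldots,X_M)\in[N]^M$. A \emph{collision} selects a uniformly random ordered $k$-tuple of distinct positions. It draws $\omega$ from their contents by operation (a), and replaces these contents by a sample from $p_{u_\omega}$ by operation (b).

\mybox{Procedure {\sf Collide}\\[1mm]
1. Draw $X_1,\ldots,X_M$ independently from $\tilde p$.\\
2. Choose $t\in\{0,\ldots,T-1\}$ uniformly and perform $t$ collisions.\\
3. Draw $\omega$ from $(X_1,\ldots,X_k)$ by (a), and output the number $Z$ generated by (c).}

\begin{proposition}\label{prop:collide}
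If $\KL(\tilde p\|p_u)\le\kappa\le1$, then there is a random unit vector $\psi\in\Comp^N$ such that
\[
\E\big[1-|u^\dagger\psi|^2\big]\le2\kappa\qquad\text{and}\qquad\big|\E[Z]-\E[f(\psi)]\big|\le\gamma .
\]
\end{proposition}
\begin{proof}
Write $p=p_u$. Let $\nu_t$ be the law of the population after $t$ collisions, and let $\Delta_t=\KL(\nu_t\|p^{\otimes M})$. We have $\Delta_0\le M\kappa$. Each $\nu_t$ is invariant under permutations of the positions. It is supported in the support of $p^{\otimes M}$, so every vector $u_\omega$ that we use is defined.

\paragraph{Equilibrium inside the blocks.}
Let $X\sim\nu_t$. Write $A=(X_1,\ldots,X_k)$ and $Y=(X_{k+1},\ldots,X_M)$, and draw $\omega$ from $A$. Define
\[
d_t=\E\,\KL\big(\mathrm{law}(A\mid\omega,Y)\,\big\|\,p_{u_\omega}\big).
\]
Compare with the reference experiment in which $X\sim p^{\otimes M}$. There, the law of $A$ given $(\omega,Y)$ is exactly $p_{u_\omega}$. The relative entropy between the two laws of $(X,\omega)$ is $\Delta_t$. By the chain rule, the relative entropy between the two laws of $(\omega,Y)$ is $\Delta_t-d_t$.

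A collision on the first $k$ positions generates the new population from $(\omega,Y)$ alone, and it preserves $p^{\otimes M}$. By data processing, the new population has relative entropy at most $\Delta_t-d_t$. By symmetry the same holds for every choice of positions, and convexity gives $\Delta_{t+1}\le\Delta_t-d_t$. Therefore
\begin{equation}\label{eq:dissip}
\Delta_t\le M\kappa\quad\text{for all }t,\qquad\text{and}\qquad\frac1T\sum_{t=0}^{T-1}d_t\le\frac{M\kappa}T\le\frac{\gamma^2}{16\Lambda^2}.
\end{equation}

\paragraph{Conditioning.}
Fix $t$. For $0\le j<M$, let $Y^j$ consist of the last $j$ members of the population, and put
\[
s_j=\E\,\KL\big(\mathrm{law}(X_1\mid Y^j)\,\big\|\,p\big).
\]
By convexity, $s_j$ is nondecreasing. By the chain rule and symmetry, $\sum_js_j=\Delta_t\le M\kappa$. Hence $s_{M/2}\le2\kappa$. Since $M/2=kJ$, there is $j\in\{0,k,\ldots,k(J-1)\}$ with $s_{j+k}-s_j\le2\kappa/J$. Fix such a $j$.

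Let $\nu'$ be the law of $A$ given $Y^j$. Its $k$ marginals are equal; call them $\mu$. Both $\nu'$ and $\mu$ are functions of $Y^j$. We have $\E\,\KL(\mu\|p)=s_j\le2\kappa$. Using the chain rule and symmetry again,
\begin{equation}\label{eq:prod}
\E\,\KL(\nu'\|\mu^{\otimes k})=\E\,\KL(\nu'\|p^{\otimes k})-ks_j=\sum_{l=0}^{k-1}(s_{j+l}-s_j)\le\frac{2k\kappa}J\le\frac{\gamma^2}4 .
\end{equation}

\paragraph{Definition of the vector $\boldsymbol\psi$.}
Let $\psi$ have moduli $\sqrt{\mu}$ and the phases of $u$. Let $\Psi$ have moduli $\sqrt{\nu'}$ and the phases of $u^{\otimes k}$. Lemma~\ref{lem:phase} gives $\E[1-|u^\dagger\psi|^2]\le2\kappa$. Applied to $\Psi$ and $\psi^{\otimes k}$, together with~\eqref{eq:prod} and Jensen's inequality, it also gives
\begin{equation}\label{eq:first}
\big|\E[\Psi^\dagger O\Psi]-\E[f(\psi)]\big|\le\gamma/2 .
\end{equation}

Given $Y^j$, the tuple $A$ has law $p_\Psi$. By~\eqref{eq:block} we thus have $\E[\Psi^\dagger O\Psi]=\E[\Psi_\omega^\dagger O_\omega\Psi_\omega]$, while $\E[Z\mid t]=\E[u_\omega^\dagger O_\omega u_\omega]$ with the same $\omega$. The distribution $p_{\Psi_\omega}$ is the law of $A$ given $(\omega,Y^j)$. Since $Y^j$ is part of $Y$, convexity gives $\E\,\KL(p_{\Psi_\omega}\|p_{u_\omega})\le d_t$. The vectors $\Psi_\omega$ and $u_\omega$ have the same phases, so Lemma~\ref{lem:phase} yields
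\begin{equation}\label{eq:second}
\big|\E[Z\mid t]-\E[\Psi^\dagger O\Psi]\big|\le2\Lambda\sqrt{d_t}.
\end{equation}
Finally let $t$ be uniform. By~\eqref{eq:dissip}, the right-hand side of~\eqref{eq:second} has average at most $\gamma/2$. Adding~\eqref{eq:first} completes the proof.
\end{proof}

\subsection{From total variation distance to relative entropy}
\begin{proof}[Proof of Theorem~\ref{th:rob}]
In case (i), apply Proposition~\ref{prop:collide} with $\kappa=\delta/20$ and $\gamma=1/20$. By Markov's inequality, $|u^\dagger\psi|^2\ge1-\delta$ with probability at least $0.9$. Thus $\E[f(\psi)]\ge0.6$ on yes-instances and $\E[f(\psi)]\le0.4$ on no-instances. It follows that $\E[Z]\ge0.55$ or $\E[Z]\le0.45$, respectively. Since $|Z|\le\Lambda$, the mean of $O(\Lambda^2)$ runs distinguishes the two cases. Each run uses $O(k^2)$ samples and $O(\Lambda^2k^2)$ collisions.

In case (ii), discard every sample $x$ with $p_u(x)<\varepsilon/N$, which takes one query per sample. These indices have $p_u$-mass at most $\varepsilon$, and hence $\tilde p$-mass at most $2\varepsilon\le1/30$. The law $\mu$ of a retained sample satisfies $\stat{\mu-p_u}\le3\varepsilon$ and $\mu\le(N/\varepsilon)p_u$. Whenever $\mu(x)>p_u(x)$,
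\[
\mu(x)\ln\frac{\mu(x)}{p_u(x)}=\big(\mu(x)-p_u(x)\big)\ln\frac{\mu(x)}{p_u(x)}+p_u(x)\ln\frac{\mu(x)}{p_u(x)}\le\big(\mu(x)-p_u(x)\big)\Big(\ln\frac N\varepsilon+1\Big).
\]
The other terms of $\KL(\mu\|p_u)$ are not positive. Hence $\KL(\mu\|p_u)\le3\varepsilon(1+\ln(N/\varepsilon))\le\delta/20$, and case (i) applies.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Sparse measurements}
Suppose that $O$ has at most $s$ nonzero entries in each row, and that they can be listed efficiently. For each pair $x\ne y$ with $O(x,y)\ne0$, take the block $\{x,y\}$ with weight $1/(2s)$, carrying $2s$ times the two off-diagonal entries. Give each singleton $\{x\}$ the remaining weight, which is at least $1/2$, and let it carry $O(x,x)$ divided by that weight. This is a block decomposition with range $2s$ and cost $\poly(s,k,\log N)$. It covers measurements given by constant-degree polynomials of sparse matrices, as in~\cite{GG}, on any number of copies.

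\subsection{Quantum principal component analysis}
Let $u$ list the entries of a matrix of unit Frobenius norm, so that each copy has a row register and a column register. Consider an algorithm that touches its $k$ copies only through controlled swaps among row registers or among column registers, and that measures only its ancillas. Eigenvalue estimation by density matrix exponentiation~\cite{LMR} can be implemented in this way.

The matrix $O$ is then a linear combination of permutations of the row registers and of the column registers. It is therefore block diagonal with respect to the orbits of these permutations. Taking the orbits as blocks, each with weight $1$, gives range $1$. An orbit involves at most $k$ rows and $k$ columns, so the cost is $k^2$ queries. For this example Theorem~\ref{th:rob} bounds the query complexity by $O(k^4)$; we make no claim about time.

\subsection{The threshold for robust dequantization}
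\begin{corollary}\label{cor}
Fix $\delta\in(0,1/2)$. Consider problems in dimension $N\le2^n$ that are decided $\delta$-robustly by a measurement having a block decomposition with $k,\Lambda,C\le\poly(n)$.
\begin{itemize}
\item[(i)] There is a constant $c_\delta>0$ such that all these problems can be decided at cost $\poly(n)$ from $\SQ\varepsilon(u)$ when $\varepsilon\le c_\delta/n$.
\item[(ii)] For every $\varepsilon=\omega((\log n)/n)$ with $\varepsilon\le1/2$, one of these problems requires $2^{\Omega(\varepsilon n)}=n^{\omega(1)}$ samples and queries from $\SQ\varepsilon(u)$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{th:rob}(ii). For part (ii), take {\sf Tolerant Test} with $F_0=1-\delta$ and $K=2^{\lfloor n/m\rfloor}$. Theorem~\ref{th:sep}(iii) gives the lower bound. It remains to exhibit the block decomposition.

Divide $k=r\tau L$ copies into $\tau L$ groups of $r$. A block is a product of sets $B$ as in Section~\ref{sub:exact} (with $\gamma=1/2$), one for each group. Its weight is the product of the weights $w_B$. On this block, let $O_\omega$ be the acceptance operator of the following measurement. Measure $\{E_B,I_B-E_B\}$ on each group, draw the output pair of each successful group from its orbit, assemble the list of $L$ pairs as before, and accept if $R$ equals $1$. Set $O=\sum_\omega w_\omega O_\omega$. Since $0\preceq O_\omega\preceq I_{B_\omega}$, we have $0\preceq O\preceq I$ and the range is $1$.

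The restriction of $v^{\otimes k}$ to a block is a product over the groups. Operations (a), (b) and (c) can thus be performed group by group in time $\poly(n)$. By~\eqref{eq:block}, $f(v)$ is the probability that the classical algorithm of Theorem~\ref{th:sep}(ii) observes $R=1$ when given $\SQ{}(v)$. Whenever $|u^\dagger v|^2\ge1-\delta$, this probability is at least $0.9$ if $b=1$ and at most $0.1$ if $b=-1$. The measurement is therefore $\delta$-robust.
\end{proof}

\end{document}
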